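# A Square-Root Threshold for Best Arm Identification in Piecewise Stationary Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the piecewise stationary linear bandit (PSLB) model of Hou, Tan and Zhong, one of $N$ hidden contexts is redrawn at every changepoint. The agent seeks an arm whose return, averaged over contexts, is within $\varepsilon$ of the best. The known worst-case bounds contain a term $d/\varepsilon^2$. We determine how far this term can be reduced when the noise has size $\sigma$. For $d$ orthogonal arms and segments of length $L$, the minimax coefficient of $\varepsilon^{-2}\ln(1/\delta)$ is, up to logarithmic factors,
$$L+d\sigma^2+d/L\quad\text{if } L\lesssim\sqrt{N/\ln d},\qquad\qquad L+d\sigma^2\quad\text{if } L\gtrsim\sqrt N .$$
Thus hidden contexts act as extra noise of variance $1/L$, and this cost disappears abruptly near $L=\sqrt N$. Below the threshold, our bounds match non-asymptotically in $\varepsilon$ and $\delta$. The hard instance is built from a superimposed code. Our algorithms need neither distinguishable contexts nor known changepoints.

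## 1 Introduction

In *best arm identification* (BAI), an agent pulls arms until it can name a nearly best one with prescribed confidence. In a stationary bandit, precise measurements make this task cheap. However, a quantity such as the return of a portfolio may be measured accurately and still depend on an unobserved regime that keeps changing.

Hou, Tan and Zhong [1] introduced the PSLB model for such environments. Time is divided into unknown segments with lengths in $[L_{\min},L_{\max}]$, and each segment receives an independent hidden context. Their baseline algorithm uses $\tilde O((d+L_{\max})\varepsilon^{-2}\ln(1/\delta))$ samples. Their main algorithm detects changes and aligns contexts, which reduces the contribution of $L_{\max}$ on favourable instances. It leaves the term $d/\varepsilon^2$ intact. Its analysis also uses a distinguishability condition that forces $L_{\min}\gtrsim d$, and they ask what can be proved without this condition.

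If the context index were revealed, noise of size $\sigma$ would replace $d/\varepsilon^2$ by $d\sigma^2/\varepsilon^2$. We ask how much of this gain survives when contexts are hidden and a segment is too short to try every arm.

**Main Contributions.** Our **first** result is an algorithm for arbitrary arm sets that replaces $d$ by $d\sigma^2+\tilde O(d/L_{\min})$ in the leading term. For noiseless segments of length $\sqrt d$, this improves $d/\varepsilon^2$ to $\tilde O(\sqrt d/\varepsilon^2)$.

**Secondly,** we show that $d/L_{\min}$ can be removed once $L_{\min}\gtrsim\sqrt N$. This holds even though identifying the current context can require $N-1$ pulls.

**Thirdly,** we prove matching lower bounds. In particular, $O(L_{\min}^2\ln d)$ noiseless, well-separated contexts already force the term $d/L_{\min}$.

**Related work.** BAI with adversarially varying parameters is studied in [2, 3], with a fixed budget and a fixed noise scale. Zierahn et al. [4] show that an adversarial common shift, with means bounded by $U$, raises the effective variance from $\sigma^2$ to order $\sigma^2+U^2$. In our setting the increase depends on the duration and the number of the contexts. Kato et al. [5] study BAI with observed contexts, and Kwon et al. [6] study policy learning with hidden contexts and known episodes. To our knowledge, neither the term $d/L_{\min}$ nor its threshold has appeared before.

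Our first algorithm combines doubly robust estimation [7], tracking a small pool of experts [8], and Exp3 [9]. The lower bound uses superimposed codes [10], whose quadratic length is a classical phenomenon [11]. The second algorithm draws on $\sqrt N$-size witness sets [12], Indyk's $\ell_\infty$ search tree [13], exponential shifts [14], and Richardson extrapolation.

## 2 Problem Setup

The arm set $\mathcal X\subset\mathbb R^d$ has $K$ elements and spans $\mathbb R^d$. An unknown distribution $P_\theta$ gives probabilities $p_j$ to at most $N$ unknown contexts, each satisfying $\max_{x\in\mathcal X}|x^\top\theta|\le1$. The changepoints $1=c_1<c_2<\cdots$ are deterministic and unknown, with gaps in $[L_{\min},L_{\max}]$. At each changepoint a context is drawn independently from $P_\theta$ and kept until the next one.

At time $t$ the agent pulls $x_t$ and observes $Y_t=x_t^\top\theta_t+\eta_t$, where $\theta_t$ is the current context. The noise is drawn independently from a zero-mean law on $[-\sigma,\sigma]$, where $0\le\sigma\le1$. The bound used in [1] is $\sigma=1$. We allow the noise law to depend on the arm, but not on time. Among our lower bounds, only the standard term $d\sigma^2$ uses this freedom.

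Let $\mu_x=\mathbb E_{P_\theta}[x^\top\theta]$. An algorithm knows $\mathcal X,N,L_{\min},L_{\max},\sigma$. It is *$(\varepsilon,\delta)$-PAC* if, on every instance, it recommends an arm with $\mu_x\ge\max_{x'}\mu_{x'}-\varepsilon$ with probability at least $1-\delta$. With $\tau$ its stopping time, define
$$T^\star=\inf_{(\varepsilon,\delta)\text{-PAC algorithms}}\ \sup_{\text{instances}}\ \mathbb E[\tau].$$
Throughout, $d,N\ge2$, $\varepsilon\le1/16$, $\delta\le1/64$ and $\ell=\ln(K/\delta)$. The symbols $c,C$ denote positive absolute constants that may change between occurrences.

## 3 Algorithms

### 3.1 Tracking $\varepsilon$-Best Arm Identification

Our first algorithm, T$\varepsilon$BAI, predicts the current context and applies importance weights only to the prediction error.

Fix a design $\lambda$ supported on a set $\mathcal X_0$ of at most $4d$ arms, such that $A=\sum_x\lambda(x)xx^\top$ satisfies $x^\top A^{-1}x\le9d$ for all $x\in\mathcal X$ (see Appendix A). Fix also a $d^{-1/2}$-net of the unit ball of the norm $\max_x|x^\top\theta|$, of size at most $(3\sqrt d)^d$. Given a budget $T$, let $\mathcal H$ consist of the sequences of $T$ net points that take at most $N$ values and switch at most $\lceil T/L_{\min}\rceil$ times.

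**Algorithm 1 (T$\varepsilon$BAI).** Set $\nu=1/(108d)$ and $w_1\equiv1$ on $\mathcal X_0$. For $t=1,\dots,T$:

1. Let $m_t$ be the average of $h_t$ over $h\in\mathcal H$, with weights proportional to $\exp(-\frac1{18}\sum_{u<t}(Y_u-x_u^\top h_u)^2)$.
2. Pull $x_t\sim q_t=\frac13\big(\lambda+\mathrm{Unif}(\mathcal X_0)+w_t/\|w_t\|_1\big)$ and set $\rho_t=Y_t-x_t^\top m_t$.
3. Set $g_t(x)=\rho_t^2\mathbf 1\{x=x_t\}/q_t(x)$ and $w_{t+1}(x)=w_t(x)e^{\nu g_t(x)}$.

Recommend an arm maximizing $x^\top\hat\theta$, where
$$\hat\theta=\frac1T\sum_{t=1}^T\Big(m_t+\frac{\lambda(x_t)}{q_t(x_t)}A^{-1}x_t\rho_t\Big).$$

**Theorem 3.1.** *T$\varepsilon$BAI is $(\varepsilon,\delta)$-PAC with budget*
$$T=\left\lceil\frac{C\ell}{\varepsilon^2}\left(L_{\max}+d\min\Big\{1,\ \sigma^2+\frac{\ln(NL_{\min})}{L_{\min}}+\varepsilon+\varepsilon\sqrt{\frac{N\ln d}{\ell}}\Big\}\right)\right\rceil .$$

The term $L_{\max}$ pays for sampling the contexts, and the square root pays for learning their vectors. The term containing $L_{\min}$ pays for recognizing the context after each changepoint. If context indices are revealed, we can restrict $\mathcal H$ to sequences that follow those indices, and the same proof removes this term.

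### 3.2 Sparse-Probe $\varepsilon$-Best Arm Identification

Our second algorithm, SP$\varepsilon$BAI, does not try to recognize every context. After $O(\sqrt N)$ suitable pulls, each arm has a typical return among the remaining contexts, with only $O(\sqrt N)$ exceptions. Once an exceptional return is seen, $O(\sqrt N)$ further pulls identify the context, and hence the returns of all arms. A short random search finds such a return with probability about $N^{-1/2}$ or more. The resulting importance weight is affordable because exceptions are correspondingly rare.

The algorithm has three phases, specified in Appendix B:

1. A *pilot phase* selects a probe, that is, a short randomized procedure that estimates all returns.
2. An *estimation phase* runs the probe at two speeds and combines the results to cancel the bias caused by changepoints.
3. A *recommendation phase* takes medians and returns the empirically best arm.

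**Theorem 3.2.** *There is an absolute constant $C_0$ such that, if $L_{\min}\ge C_0\sqrt N$, then SP$\varepsilon$BAI is $(\varepsilon,\delta)$-PAC and uses at most*
$$C\ell\left(\frac{(L_{\max}+K\sigma^2)\ln^2N}{\varepsilon^2}+GL_{\max}\right)$$
*samples. Here $G=(KN)^C$ if $\sigma=0$, and $G=e^{CNK\ln K}$ in general.*

## 4 Lower Bound on the Sample Complexity

Let $\mathcal X$ be the standard basis, with arms numbered $0,\dots,d-1$.

**Theorem 4.1.** *Let $\iota=1$ if $N\ge110L_{\min}^2\ln d$, and $\iota=0$ otherwise. Then*
$$T^\star\ge\frac{c\ln(1/\delta)}{\varepsilon^2}\left(L_{\max}+d\min\Big\{1,\ \sigma^2+\frac{\iota}{L_{\min}}+\varepsilon+\varepsilon\sqrt{\frac N\ell}\Big\}\right).$$
*This remains true if the changepoints are known.*

The term $d/L_{\min}$ comes from the following noiseless instance.

**Example 1.** All segments have length $L$. Put $q=4L$ and $n=\lceil24L\ln d\rceil$. Give each arm $a\ge1$ a word $z_a\in[q]^n$, such that two different arms agree in at most $n/(2L)$ positions.

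- With probability $1/2$ the context is *blank*: every arm $a\ge1$ returns $0$.
- Otherwise the context is a uniform pair $(i,u)\in[n]\times[q]$, and arm $a\ge1$ returns $\mathbf 1\{z_a(i)=u\}$.
- Arm $0$ always returns $1/(2q)+2\varepsilon$.

The $a$-th alternative moves probability $4\varepsilon$ from the blank context to a new context, which differs from it only in that arm $a$ returns $1$.

Arm $0$ is the only $\varepsilon$-best arm in Example 1, and arm $a$ is the only one in the $a$-th alternative. One complete view of the new context would expose the alternative. However, the code ensures that every view obtainable in $L$ pulls is also produced by the original contexts.

## 5 On the Minimax Optimality of the Algorithms

Comparing the three theorems gives our main conclusion.

**Corollary 5.1.** *Let $\mathcal X$ be the standard basis. If $N\ge110L_{\min}^2\ln d$, then T$\varepsilon$BAI is minimax optimal within a factor $O(\ln d\,\ln(dN))$ for every $\sigma,\varepsilon,\delta$. Moreover, for all sufficiently small $\varepsilon$, uniformly in $\delta$ and up to factors polylogarithmic in $d$ and $N$,*
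$$\frac{\varepsilon^2T^\star}{\ln(1/\delta)}\asymp\begin{cases}L_{\max}+d\sigma^2+d/L_{\min},&L_{\min}\le\sqrt{N/(110\ln d)},\\[2pt] L_{\max}+d\sigma^2,&L_{\min}\ge C_0\sqrt N.\end{cases}$$

The second line is also the rate when context indices are revealed. For an illustration, take $\sigma=0$, $N\approx\sqrt d$ and $L_{\min}=L_{\max}=L$. As $L$ passes through a logarithmic window around $d^{1/4}$, the coefficient falls from about $d^{3/4}$ to about $d^{1/4}$. The worst-case guarantee of [1] is of order $d$ on both sides. At $\sigma=1$, in contrast, the baseline of [1] is minimax optimal up to logarithms.

Example 1 also has a consequence at every noise bound, including $\sigma=1$. The *tuple problem* of [1] asks for at most $N$ arms that include an $\varepsilon$-best arm for each context of probability above $\bar p$. Its bound in [1] is nearly linear in $1/\bar p$. This cannot extend to short segments.

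**Corollary 5.2.** *Let all segments have length $L$, and suppose $N\ge110L^2\ln d$, $d>4N$ and $\bar p\le1/8$. Any algorithm that solves the tuple problem with probability $1-\delta$ has, on some instance,*
$$\mathbb E[\tau]+L\ge\frac{c\,d\ln(1/\delta)}{L\bar p^2}.$$

## 6 Conclusion and Future Work

The term $d/\varepsilon^2$ in the PSLB model can be improved, up to logarithms, to $d(\sigma^2+1/L_{\min})/\varepsilon^2$. In the worst case it can be improved no further until segments reach length about $\sqrt N$.

Several questions remain. **Firstly,** we locate the threshold only within a factor $O(\sqrt{\ln d})$. **Secondly,** Theorem 3.2 has $K\sigma^2$ in place of $d\sigma^2$ for general arm sets. For $\sigma>0$ its pilot is also exponentially long, so in that case it settles only the leading term as $\varepsilon\to0$. **Finally,** our results concern samples, and Algorithm 1 is not computationally efficient.

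# Appendices

- Appendix A proves Theorem 3.1.
- Appendix B specifies SP$\varepsilon$BAI and proves Theorem 3.2.
- Appendix C proves Theorem 4.1 and Corollary 5.2.

## A Analysis of T$\varepsilon$BAI: Proof of Theorem 3.1

**The design.** By [15], some design $\lambda^*$ with matrix $A_*$ satisfies $x^\top A_*^{-1}x\le d$ for all arms, with equality on its support. By [16], if $\sum v_xv_x^\top=I_d$, there are weights $s_x\ge0$, at most $4d$ of them nonzero, with $I_d\preceq\sum s_xv_xv_x^\top\preceq9I_d$. Apply this to $v_x=\sqrt{\lambda^*(x)}A_*^{-1/2}x$. Taking traces gives $\sum s_x\lambda^*(x)\le9$. Hence $\lambda(x)\propto s_x\lambda^*(x)$ has $A\succeq A_*/9$, as required.

In Steps 1–3 we condition on the entire context sequence. Write $\mathbb E_t$ for expectation given also the history before time $t$.

**Step 1: total prediction error.** We have $|Y_t|\le2$, so $u\mapsto e^{-(Y_t-u)^2/18}$ is concave on $[-1,1]$. By Jensen's inequality, step $t$ multiplies the total weight of $\mathcal H$ by at most $e^{-\rho_t^2/18}$. The true context sequence, rounded to the net, belongs to $\mathcal H$. Comparing with its final weight gives
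$$\sum_t\rho_t^2\le Q:=T(\sigma+d^{-1/2})^2+18\ln|\mathcal H|.$$
Put $k=\lceil T/L_{\min}\rceil\le2T/L_{\min}$. Counting values, labels and switching times gives
$$\ln|\mathcal H|\le Nd\ln(3\sqrt d)+(k+1)\ln N+k\ln(eT/k).$$
Therefore
$$Q\le CT\Big(\sigma^2+\frac1d+\frac{\ln(NL_{\min})}{L_{\min}}\Big)+CNd\ln d. \tag{A.1}$$

**Step 2: prediction error at each design arm.** Since $|\rho_t|\le3$ and $q_t\ge1/(12d)$, we have $0\le\nu g_t\le1$. Using $e^u\le1+2u$ on $[0,1]$ and $q_t\ge w_t/(3\|w_t\|_1)$, we obtain $\|w_{t+1}\|_1\le(1+6\nu\rho_t^2)\|w_t\|_1$. Thus, for every $x\in\mathcal X_0$,
$$\sum_tg_t(x)\le6Q+\nu^{-1}\ln(4d).$$
Let $r_t(x)=\mathbb E_tg_t(x)=\mathbb E_t[\rho_t^2\mid x_t=x]\le9$. Since $e^{-u}\le1-u/2$ on $[0,1]$, the process $\exp(\nu\sum_{u\le t}(r_u(x)/2-g_u(x)))$ is a supermartingale. By Markov's inequality and a union bound, with probability at least $1-\delta/3$,
$$\max_{x\in\mathcal X_0}\sum_tr_t(x)\le C\min\{T,\ Q+d\ell\}. \tag{A.2}$$

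**Step 3: estimation of the time average.** For an arm $z$, put
$$\zeta_t=z^\top(m_t-\theta_t)+\frac{\lambda(x_t)}{q_t(x_t)}z^\top A^{-1}x_t\rho_t.$$
Then $\mathbb E_t\zeta_t=0$ and $|\zeta_t|\le2+81d$. Moreover,
$$\sum_t\mathbb E_t\zeta_t^2\le3\sum_x\lambda(x)(z^\top A^{-1}x)^2\sum_tr_t(x)\le27d\max_x\sum_tr_t(x).$$
Freedman's inequality [17] states that, for martingale differences bounded by $b$,
$$\mathbb P\Big(\big|\textstyle\sum\zeta_t\big|>\sqrt{2Vu}+bu,\ \ \sum\mathbb E_t\zeta_t^2\le V\Big)\le2e^{-u}.$$
We apply it to every arm, with $u=\ln(6K/\delta)$ and the variance bound supplied by (A.2).

**Step 4: sampling of contexts.** The lengths of the segments, truncated to $[T]$, have squares summing to at most $TL_{\max}$. By Hoeffding's inequality, with probability at least $1-\delta/3$, every arm satisfies $|T^{-1}\sum_tz^\top\theta_t-\mu_z|\le C\sqrt{L_{\max}\ell/T}$. Altogether, with probability at least $1-\delta$,
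$$\max_z|z^\top\hat\theta-\mu_z|^2\le C\Big(\frac{L_{\max}\ell}{T}+\frac{d\ell\min\{T,Q\}}{T^2}+\frac{d^2\ell^2}{T^2}\Big).$$
By (A.1), the stated budget makes the right side at most $\varepsilon^2/4$. ∎

## B Analysis of SP$\varepsilon$BAI: Proof of Theorem 3.2

Identify a context with its vector of returns in $[-1,1]^K$, and write $\|\cdot\|$ for the maximum norm. Set
$$\bar N=5N,\quad s=\lceil\sqrt{\bar N}\rceil,\quad r=3\sigma+K^{-1/2},\quad k_0=\lceil\log_2\bar N\rceil,\quad k_1=\lceil3\ln(4\bar N)\rceil,\quad R=2rk_0.$$
A *dictionary* is a nonempty multiset of at most $\bar N$ vectors with entries in $[-1,1]\cap K^{-1/2}\mathbb Z$. All counts include multiplicity. Write $\bar\theta$ for $\theta$ rounded toward zero to this grid.

### B.1 Structure of a dictionary

**Lemma B.1.** *For every dictionary $D$ there is a decision tree of depth at most $2s$ that reads coordinates of an input $y\in\mathbb R^K$. Each leaf carries a nonempty multiset $S\subseteq D$ and a vector $m\in[-1,1]^K$, with these properties.*

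1. *If $w\in D$ and $\|y-w\|\le r$, then $w$ belongs to the leaf reached by $y$.*
2. *For each arm $a$, the multiset $E_a=\{v\in S:|v(a)-m(a)|>R\}$ has size at most $2\sqrt{|S|}$.*
3. *$\sum_{\rm leaves}|S|^{3/2}\le\bar N^{3/2}$.*

*Proof.* Start with $S=D$, and at each node let $m$ be a coordinatewise median of $S$. Stop if property 2 holds. Otherwise, some arm $a$ has more than $\sqrt{|S|}$ exceptions on one side of $m(a)$, say above.

Let $t_k$ be the fraction of $S$ with $v(a)>m(a)+2rk$. Then $t_0\le1/2$ and $t_{k_0}>|S|^{-1/2}$. Some $k<k_0$ satisfies $t_{k+1}\ge t_k^{3/2}$, since otherwise $t_{k_0}<2^{-k_0/2}\le|S|^{-1/2}$.

If $y(a)>m(a)+(2k+1)r$, retain the vectors with $v(a)>m(a)+2rk$. Otherwise retain those with $v(a)\le m(a)+2r(k+1)$. This preserves property 1. The retained fractions satisfy $t_k^{3/2}+(1-t_{k+1})^{3/2}\le1$, which gives property 3. Each child loses at least $\sqrt{|S|}$ members, so $\sqrt{|S|}$ falls by at least $1/2$ per step. ∎

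Fix a leaf. For each $v\in S$ choose an arm $b_v$ maximizing $|v(a)-m(a)|$, and let $B=\{b_v:v\in S\}$. Given shifts $(\xi_b)_{b\in B}$, the *$y$-score* of $b$ is $|y(b)-m(b)|+\xi_b$. Let $\mathrm{Top}(v)$ consist of the arms in $B$ whose $v$-score is within $6r$ of the maximum. If $\|y-v\|\le3r$, every maximizer of the $y$-score lies in $\mathrm{Top}(v)$.

**Lemma B.2.** *There are shifts in $[0,2rk_1]$ such that $|\mathrm{Top}(v)|\le k_1$ for all $v\in S$.*

*Proof.* Assume $|B|>k_1$, and take independent exponential shifts with mean $6r$. Fix $v$. Condition on which $k_1$ arms score highest and on the shifts of all other arms. By memorylessness, each of these $k_1$ scores exceeds the best remaining score by more than $6r$ with probability at least $1/e$, independently. Hence
$$\mathbb P(|\mathrm{Top}(v)|>k_1)\le(1-1/e)^{k_1}\le1/(4\bar N).$$
Each shift exceeds $2rk_1$ with probability at most $1/(4\bar N)$. A union bound completes the proof. ∎

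Fix such shifts at every leaf. All ties and unspecified choices below are resolved by fixed orders.

### B.2 The probe

At the leaf reached by $y$, call an arm $a$ a *hit* if $|y(a)-m(a)|>R+r$ and $E_a\ne\emptyset$.

For a hit $a$, run the following elimination on $E_a$. While two survivors differ by more than $2r$ at some coordinate, read $y$ there and discard one of the two that differs from $y$ by more than $r$. Let $v_a$ be a final survivor. Let $g_a$ be the arm of highest $y$-score in $\mathrm{Top}(v_a)$.

For $b\in B$, define $F_b\in\mathbb R^K$ as follows. If $b$ is a hit and $g_b=b$, take $v_b-m$ and set to zero all entries of magnitude at most $R+4r$. Otherwise set $F_b=0$. Each $F_b$ is a function of $y$ alone and can be evaluated with $O(s)$ reads.

**Algorithm 2 (the probe of $D$).**

1. Follow the tree to a leaf.
2. Independently draw a uniform subset $I\subseteq B$ of size $\min\{s,|B|\}$, a uniform set $U$ of $\min\{s,K\}$ arms, and a uniform $J\in B$. Put $\alpha=|I|/|B|$ and $\beta=|U|/K$.
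3. Read $y$ on $I\cup U$. If there is a hit $a$ among them, set $g=g_a$. Otherwise let $g$ be the first arm of $B$.
4. Evaluate $F_g$ and $F_J$. Put $\hat F_b=F_b\,(\mathbf 1\{b=g\}+|B|\,\mathbf 1\{b=J\ne g\})$.
5. Output the vector
$$W(a)=m(a)+\frac1\alpha\sum_{b\in I}\hat F_b(a)+\frac{\mathbf 1\{a\in U\}}\beta\Big(y(a)-m(a)-\sum_{b\in B}\hat F_b(a)\Big).$$

The probe reads $O(s)$ coordinates. We regard its *seed* as containing $U$ and a pair $(I,J)$ for every leaf. For $\|y\|\le4$, we have $\|W\|\le W_{\max}:=CKN^2$.

Call $D$ *adequate* if it contains a separate batch of $\lceil Np_j\rceil$ copies of $\bar\theta_j$ for every context $j$, apart from omitted contexts of total probability at most $W_{\max}^{-2}$. An adequate dictionary exists because $\sum_j\lceil Np_j\rceil\le2N$.

**Lemma B.3.** *For every $D$ and $y$, the mean of $W$ over the seed is $y$. If $D$ is adequate and $\theta\sim P_\theta$ is independent of the seed, then for each arm $a$,*
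$$\mathbb E\sup_{y:\|y-\theta\|\le3\sigma}W(a)^2\le V:=C(1+K\sigma^2/s)\ln^2N.$$

*Proof.* Averaging over $J$ replaces $\hat F_b$ by $F_b$. Averaging next over $I$ and $U$ gives $y$.

Omitted contexts contribute at most $1$ to the second moment. For any other context put $w=\bar\theta$. Then $\|y-w\|\le r$, so $w\in S$. Let $b^*\in\mathrm{Top}(w)$ be the arm of highest $y$-score in $B$. We have three facts.

(i) If $|y(a)-m(a)|>R+r$, then $w\in E_a$, so $a$ is a hit. The elimination never discards $w$. Therefore $\|v_a-y\|\le3r$ and $g_a=b^*$.

(ii) By (i), $F_b=0$ unless $b=b^*$ and $b^*$ is a hit. If $F_{b^*}(a)\ne0$, then $|y(a)-m(a)|>R+4r-3r$, so $a$ is a hit and $w\in E_a$.

(iii) We have $\|y-m-F_{b^*}\|\le R':=R+7r+2rk_1$. If $b^*$ is a hit, this follows from $\|v_{b^*}-y\|\le3r$. Otherwise, comparing the scores of $b_w$ and $b^*$ gives $|y(b_w)-m(b_w)|\le R+r+2rk_1$. By the choice of $b_w$, this implies $\|y-m\|\le R+3r+2rk_1$.

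The hats can now be removed from the formula for $W$. Indeed, if $I\cup U$ contains a hit, then $g=b^*$ and $\hat F=F$. If it contains none, (ii) shows that every term involving $F$ or $\hat F$ vanishes. Consequently,
$$|W(a)|\le1+\frac2\alpha\mathbf 1\{w\in E_a,\ I\cap\mathrm{Top}(w)\ne\emptyset\}+\frac{R'}\beta\mathbf 1\{a\in U\}.$$

The right side depends on $y$ only through its leaf. At leaves with $\alpha=1$, the middle term is at most $2$. For the other leaves we bound the maximum of its square by the sum over leaves. There $1/\alpha\le|S|/s$, and $I$ meets $\mathrm{Top}(w)$ with probability at most $k_1\alpha$. By adequacy, the non-omitted contexts with $w\in E_a$ have probability at most $|E_a|/N$. The expected sum is thus at most
$$4k_1\sum_{\rm leaves}\frac{|S|}{s}\cdot\frac{2\sqrt{|S|}}N\le40k_1.$$
The last term has second moment $R'^2/\beta\le Cr^2(1+K/s)\ln^2N$. Finally, $r\le4$ and $Kr^2\le18K\sigma^2+2$. ∎

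### B.3 Unknown changepoints

Choose a multiple $M=O(s)$ of four such that $M/4\ge4s$ and Algorithm 2 never reads more than $M/4$ coordinates. Choose $C_0$ so that $L_{\min}\ge8M$.

A *run* of a probe consists of four passes of $M/4$ pulls. The first pass executes the probe, pulling each requested arm once, storing its return, and padding with dummy pulls. The other passes repeat the same pulls. If a repeated non-dummy return differs from the stored one by more than $2\sigma$, the run outputs $0$. Otherwise it outputs the result of the probe. At unused time steps the agent pulls any arm and ignores the return.

**Lemma B.4.** *Consider a run of Algorithm 2. Under a constant context $\theta$, its mean is $\theta$. If $D$ is adequate and the pull times are fixed and meet at most four segments, each output coordinate has second moment at most $V$.*

*Proof.* Under a constant context the comparisons always succeed. The stored returns can be generated in advance as $y=\theta+\eta$, independently of the seed, so Lemma B.3 gives the mean.

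In the second case some pass lies within one segment, and the pull times determine which. Its context $\theta$ has law $P_\theta$ and is independent of the seed. If the comparisons succeed, all stored returns are within $3\sigma$ of $\theta$. Complete $y$ by $\theta$ on unread coordinates and apply Lemma B.3. ∎

For $0\le i<M$, let $H_i$ be the law of a run's output when its first $i$ pulls see one context and the others see an independent context. Thus $H_0$ describes an uninterrupted run.

**Lemma B.5.** *Consider any probe with at most $M/4$ reads. Suppose an output coordinate of its run has second moment at most $V'\ge1$ under every $H_i$, and has mean in $[-1,1]$ under each constant context. For $\zeta,\delta'\le1/2$, its mean under $H_0$ can be estimated within $\zeta$, with probability at least $1-\delta'$, in*
$$C(sV'+L_{\max})\zeta^{-2}\ln(1/\delta')$$
*steps. The same pulls serve all coordinates.*

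*Proof.* An *epoch* consists of $n+1$ cells of $h=2M$ steps, followed by $L_{\max}$ unused steps. Toss a fair coin for each cell. Cell $k\le n$ is active if its coin is heads and the next coin is tails.

In an active cell, choose a uniform starting time $u$ and a uniform spacing $\gamma\in\{1,2\}$. Perform a run at times $u,u+\gamma,\dots,u+(M-1)\gamma$. Active cells are not adjacent, so runs do not collide. Each run crosses at most one changepoint. Let $Z_k$ be its output multiplied by $16$ if $\gamma=1$ and by $-8$ if $\gamma=2$. Inactive cells have $Z_k=0$.

*Bias.* Let $\psi_i$ be the mean under $H_i$. Let $n_\gamma(c,i)$ count the times $u$ in the first $n$ cells with $u+\gamma(i-1)<c\le u+\gamma i$. Summing over changepoints $c$,
$$\mathbb E\sum_kZ_k=n\psi_0+\frac1h\sum_c\sum_{i=1}^{M-1}\big(2n_1(c,i)-n_2(c,i)\big)(\psi_i-\psi_0).$$
Exactly $\gamma$ integers $u$ satisfy the two inequalities, and all lie in $(c-h,c)$. The coefficient therefore vanishes unless this interval straddles an end of the first $n$ cells. This happens for at most two changepoints. The total bias is at most $4\sqrt{V'}$.

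*Variance.* We have $\mathbb EZ_k^2\le40V'$. Given the contexts, $Z_k$ and $Z_{k'}$ are independent for $|k-k'|\ge2$. The expected conditional variance of the sum is thus $O(nV')$.

It remains to bound the variance of the sum of conditional means. If cells $k,k+1$ lie in one segment, the conditional mean of $Z_k$ is a function of that segment's context and is bounded by $1$. These terms have total variance at most $nL_{\max}/h$. Every other term depends on the two contexts adjacent to one changepoint, and each changepoint accounts for at most two such terms. Each is therefore correlated with at most six of them, so their total variance is $O(nV')$.

Hence $n^{-1}\sum_kZ_k$ has mean squared error at most $C(V'+L_{\max}/h)/n$. Choose $n$ to make this at most $\zeta^2/4$. Different epochs use disjoint segments and are independent. Chebyshev's inequality and the median of $O(\ln(1/\delta'))$ epochs finish the proof. ∎

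### B.4 The pilot phase

**Lemma B.6.** *In $CGL_{\max}\ell$ steps one can find, with probability at least $1-\delta/2$, a dictionary whose run has second moments at most $2V+4$ under every $H_i$.*

*Proof for general $\sigma$.* There are $e^{O(NK\ln K)}$ dictionaries. For each dictionary and each $i$, perform repeated runs in two parts: the first $i$ pulls, and the remaining pulls. Each part uses consecutive steps and starts uniformly in its own window of $L_{\min}$ steps. Successive windows begin $3L_{\max}$ steps apart.

Different parts meet disjoint segments, so the runs are independent. Each run meets at most four segments, so an adequate dictionary has second moments at most $V$. Each part crosses a changepoint with probability at most $2M/L_{\min}\le1/4$. Hence, for any dictionary, the second moment of such a run is at least half of that under $H_i$.

Outputs are bounded by $W_{\max}$. By Hoeffding's inequality, the stated budget puts all empirical second moments within $1$ of their expectations, with probability at least $1-\delta/2$. Select the dictionary whose largest empirical second moment is smallest.

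*Proof for $\sigma=0$.* A *pattern* is a list of constraints $\theta(a)=u$. An *extension on arm $a$* adds one constraint on that arm. Put $\zeta=c/(KN^3)^2$. Apply Lemma B.5 to the probe that outputs the indicators of all extensions of a given pattern on a given arm. For patterns of length below $4s$, this estimates their probabilities within $\zeta$. Only the at most $N$ values that actually occur can produce a nonzero output.

We will use $O(K^2N^3)$ such estimations, each with failure probability $c\delta/(K^2N^4)$ per value. Assume they all succeed, and abort if any of the size bounds below is exceeded. Call a pattern *live* if its estimate exceeds $\zeta$, and a context *heavy* if its probability exceeds $2\zeta$. Live patterns have positive probability. Every pattern satisfied by a heavy context is live.

To *explore* a live pattern, grow a tree from it. Whenever a leaf has at least two live extensions on some arm, split it into those extensions. If the number of leaves exceeds $s$, stop and call the pattern *big*. A big pattern is satisfied by more than $s$ contexts. If the pattern is not big, each leaf having a live extension on every arm determines a *candidate* vector. Every heavy context satisfying the pattern reaches a leaf and equals its candidate.

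Now start from the empty pattern and recurse as follows. Explore all its live extensions on all arms. If some arm has two big extensions, recurse on every live extension on that arm. Otherwise the pattern is *terminal*. Record the candidates from its non-big extensions. If every arm has a big extension, also record the *default* vector formed by their values.

Each recursive step excludes more than $s$ contexts, so the recursion depth is at most $s$. Thus all estimated patterns have length at most $2s+2$. Each tree has at most $2N$ nodes, since its leaves are disjoint and have positive probability. This gives the claimed number of estimations. Every heavy context is recorded, either as a candidate or as the default of its terminal pattern.

Keep all defaults, of which there are at most $N$. Keep a candidate only if its leaf has estimate above $(2N+1)\zeta$, and remove duplicate candidates. Such a leaf contains exactly one heavy context, which equals the candidate. The leaf's probability exceeds that of this context by at most $2N\zeta$.

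Give each kept vector $\lceil N(\hat p+\zeta)\rceil$ rounded copies, where $\hat p$ is the estimate for its leaf or terminal pattern ($\hat p=1$ for the empty pattern). The total is at most $4N+N^2(2N+4)\zeta\le5N$. Every context with $p_j>(2N+2)\zeta$ receives at least $Np_j$ copies. The others have total probability at most $3N^2\zeta\le W_{\max}^{-2}$. The dictionary is adequate, and Lemma B.4 applies. ∎

**Proof of Theorem 3.2.** Run the pilot and wait $L_{\max}$ steps. Apply Lemma B.5 to the selected probe, with $V'=2V+4$, $\zeta=\varepsilon/2$ and $\delta'=\delta/(2K)$. By Lemma B.4, the quantities estimated are the means $\mu_x$. Recommend an arm with the largest estimate. The error probability is at most $\delta$. The budget follows from $sV'\le C(L_{\max}+K\sigma^2)\ln^2N$. ∎

## C Analysis of the Lower Bound: Proof of Theorem 4.1

The *record* of a segment consists of its arms and returns up to stopping. We may add the context index to the record.

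**Lemma C.1.** *Let all segments have length $L$. Let $\mathbb P_0,\dots,\mathbb P_k$ be the laws of an algorithm's interaction with instances or mixtures of instances. Suppose each $a\ge1$ has an output event $\mathcal E_a$ with $\mathbb P_0(\mathcal E_a)\ge1/2$ and $\mathbb P_a(\mathcal E_a)\le2\delta$. Suppose also that, given the algorithm's random seed and the earlier records, the divergences $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$ of the next record sum over $a$ to at most $\kappa$. Then*
$$\mathbb E_0[\tau]+L\ge\frac{kL\ln(1/\delta)}{4\kappa}.$$

*Proof.* By data processing, the divergence of the whole interaction is at least $\frac12\ln\frac1{2\delta}-\ln2\ge\frac14\ln\frac1\delta$ for each $a$. By the chain rule, these divergences sum to at most $\kappa\,\mathbb E_0\lceil\tau/L\rceil$. ∎

Fix a PAC algorithm, and let each $\mathcal E_a$ be the event that it recommends arm $0$. Except in Step 2, arm $0$ always returns $2\varepsilon$. Instances are noiseless except in Step 4. We use the fact that the divergence of a fair sign from a sign of mean $\beta\le1/2$ is $-\frac12\ln(1-\beta^2)\le\beta^2$.

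**Step 1: sampling the contexts.** Take $L=L_{\max}$ and $k=1$. Two contexts give arm $1$ the returns $\pm1$, and all remaining arms return $0$. The mean of arm $1$ is $0$ under $\mathbb P_0$ and $4\varepsilon$ under $\mathbb P_1$. Revealing the index gives $\kappa=16\varepsilon^2$. Thus
$$T^\star+L_{\max}\ge\frac{L_{\max}\ln(1/\delta)}{64\varepsilon^2}.$$
In particular $T^\star\ge L_{\max}$, so the additive $L$ in Lemma C.1 costs at most a factor of two. From now on take $L=L_{\min}$ and $k=d-1$.

**Step 2: the superimposed code.** For independent uniform words, the number of agreements between two words has mean $n/q\ge6\ln d$. By Chernoff's bound, it exceeds $2n/q=n/(2L)$ with probability at most $d^{-2}$. A union bound shows that the words of Example 1 exist. The example and each alternative have at most $nq+2\le110L^2\ln d$ contexts.

Fix the seed and the earlier records. Let $t_0$ be the next record under the blank context, and $t_a$ the next record under the new context of alternative $a$. If $t_0$ contains no pull of $a$, then $t_a=t_0$ and the divergence is zero.

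Otherwise, the alternative moves probability $4\varepsilon$ from $t_0$ to $t_a$. Ignoring arm $0$, the record $t_a$ shows a $1$ at arm $a$ and zeros at fewer than $L$ other arms. In at least $n/2$ positions $i$, none of their words agrees with $z_a$. Each corresponding context $(i,z_a(i))$ produces exactly the record $t_a$. Hence
$$\mathbb P_a(t_a)\ge\frac{n/2}{2nq}=\frac1{16L},\qquad\mathbb P_a(t_0)\ge\frac14.$$
Since $\mathrm{KL}(P\|Q)\le\sum(P-Q)^2/Q$, the divergence is at most $16\varepsilon^2(16L+4)\le320L\varepsilon^2$.

At most $L$ arms appear in $t_0$, so we may take $\kappa=320L^2\varepsilon^2$. Therefore $T^\star\ge c\,d\ln(1/\delta)/(L\varepsilon^2)$.

**Step 3: an unseen context.** Under $\mathbb P_0$ all arms $a\ge1$ return $0$. Under $\mathbb P_a$, a second context of probability $4\varepsilon$ makes arm $a$ return $1$. The divergence is zero if the record under $\mathbb P_0$ avoids $a$, and is $-\ln(1-4\varepsilon)\le8\varepsilon$ otherwise. Thus $\kappa=8L\varepsilon$ and $T^\star\ge c\,d\ln(1/\delta)/\varepsilon$.

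**Step 4: the noise.** Suppose $\sigma\ge16\varepsilon$. Use a single context, in which each arm $a\ge1$ returns a random sign times $\sigma/2$. All signs are fair under $\mathbb P_0$, and arm $a$ has mean $4\varepsilon$ under $\mathbb P_a$. The noise is bounded by $\sigma$, and $\kappa=L(8\varepsilon/\sigma)^2$. This gives $T^\star\ge c\,d\sigma^2\ln(1/\delta)/\varepsilon^2$. For $\sigma<16\varepsilon$, the same bound follows from Step 3.

**Step 5: learning the context vectors.** Set
$$\beta=\max\Big\{8\varepsilon,\sqrt{128\ell/(N-1)}\Big\},\qquad w=8\varepsilon/\beta\le1.$$
If $\beta>1/2$, then $N=O(\ell)$ and Step 3 suffices. Otherwise use a blank context of probability $1-w$, and $N-1$ further contexts of probability $w/(N-1)$ each. Draw their returns on arms $a\ge1$ once, as independent signs. The signs are fair under $\mathbb P_0$. Under $\mathbb P_a$, those of arm $a$ have mean $\beta$.

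By Hoeffding's inequality, the average of an arm's signs deviates from its mean by at least $\beta/8$ in a given direction with probability at most $\delta/d$. Thus, with probability at least $1-\delta$, all arms $a\ge1$ have mean below $\varepsilon$ under $\mathbb P_0$. Likewise, with probability at least $1-\delta$, arm $a$ has mean above $7\varepsilon$ under $\mathbb P_a$. The conditions on $\mathcal E_a$ follow.

Add the context index to the record. A pull contributes to the $a$-th divergence only if it reveals a new sign of arm $a$, and it then contributes at most $\beta^2$. Hence $\kappa=wL\beta^2=8L\varepsilon\beta$, and
$$T^\star\ge\frac{c\,d\ln(1/\delta)}{\varepsilon^2}\min\Big\{1,\varepsilon\sqrt{N/\ell}\Big\}.$$

Averaging the applicable bounds proves Theorem 4.1. ∎

**Proof of Corollary 5.2.** In Example 1, let arm $0$ return $0$ and give the new context probability $2\bar p$. Under alternative $a$, the output must contain $a$ with probability at least $1-\delta$. Under $\mathbb P_0$, at most $2N$ arms are listed with probability above $1/2$. At least $(d-1)/2$ arms $a\ge1$ remain. Apply Lemma C.1 to these arms, with $\mathcal E_a$ the event that $a$ is omitted. The computation of Step 2 gives $\kappa=80L^2\bar p^2$. ∎
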